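# Removing Spurious Local Minima in Unstable Nonlinear Control by Logarithmic Mapping: A Sharp Cauchy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Taking the logarithm of each rollout cost has been proposed as a way to accelerate policy gradient on unstable systems. We ask whether it can also remove spurious local minima. For polynomial policies and plants with a matched polynomial nonlinearity of any size, the answer depends on the tail of the initial state distribution. Under a class of heavy-tailed distributions that contains the Cauchy law, every stationary policy cancels the nonlinearity exactly, at every horizon. For controllable single-input plants, isotropic initial states and long horizons, there is only one stationary policy, and it is globally stabilizing. The tail exponent is sharp. On a scalar cubic plant, every bounded density with a finite moment of order above one produces arbitrarily many, arbitrarily deep spurious minima as the horizon grows. In the Student family, the transition occurs at exactly one degree of freedom.

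## 1. Introduction

Let $v_T$ be the cost of a rollout of length $T$ from a random initial state. To cope with the growth of $v_T$ on unstable systems, Anonymous (2022) proposed a logarithmic mapping. Their theorems concern $\log\mathbb E[v_T]$, which has the same local minima as $\mathbb E[v_T]$. Their sampled loss, however, takes the logarithm before averaging, and so estimates $\mathbb E[\log v_T]$. This objective can have a different landscape. It is also finite for initial distributions under which the usual cost is infinite.

This suggests a question: *can the per-rollout logarithm remove spurious local minima, and for which initial distributions?* The modified mountain car of that paper indicates a test case. Its acceleration has a cubic term, and cubic closed loops can be chaotic or diverge doubly exponentially.

We show that the logarithm removes every local minimum with a nonlinear closed loop, provided each initial state is divided by an independent uniform number in $[-1,1]$. This division creates a tail at least as heavy as the Cauchy tail. We also show that no larger tail exponent suffices.

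## 2. Background and Related Work

### 2.1. Policy Gradient for Linear Systems

Fazel et al. (2018) proved global convergence for the linear quadratic regulator (LQR) from a stabilizing gain. Bhandari & Russo (2019) obtained guarantees for policy classes closed under policy improvement, a property that polynomials of bounded degree generally lack. Pan et al. (2026) optimize an expected logarithmic growth rate for scalar linear systems with multiplicative noise.

### 2.2. Landscapes of Nonlinear Control Problems

The closest results are those of Qu et al. (2020) and Han et al. (2023). They assume a nonlinearity with a small Lipschitz constant and prove convergence from a warm start near the optimum. Qu et al. also give an example with spurious minima. Chen & Agazzi (2021) and Perdomo et al. (2021) optimize a sequence of objectives with increasing discount factors. Westenbroek et al. (2019) learn a linearizing feedback from a convex instantaneous loss.

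Our positive results concern one fixed multi-step objective, and need neither a small nonlinearity nor a warm start. In exchange, the nonlinearity must be polynomial and *matched*, meaning that it enters through the input channel.

### 2.3. Chaos and Logarithmic Integrals

Parmas et al. (2018) and Wang et al. (2023) connect chaotic closed loops with rough policy landscapes. Our negative result proves that deep local minima survive averaging over a continuous initial distribution. We know of no earlier tail threshold for their existence.

Computing the logarithmic integral of a polynomial from its roots is the classical idea behind Jensen's formula and the Mahler measure (Mahler, 1960). The deformation $f(sx)/s$ of a map to its linear part is also classical.

## 3. Proposed Method and Analysis

**Road-map.** Theorem 3.3 gives a descent path from every nonlinear closed loop to a linear one. Theorem 3.4 treats the remaining linear problem, and Corollary 3.5 deduces convergence. Theorem 3.6 shows what goes wrong with lighter tails. The proofs are in Appendices A–C.

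### 3.1. Problem Formulation and Assumptions

Fix a set of monomials on $\mathbb R^n$ with degrees between $1$ and $d$, including all linear ones. Let $\Pi$ be the space of maps $\mathbb R^n\to\mathbb R^m$ whose coordinates are linear combinations of these monomials, with the Euclidean norm on coefficients. Consider

$$x_{t+1}=Ax_t+B\big(u_t+g(x_t)\big),\qquad u_t=\pi(x_t),\qquad g,\pi\in\Pi, \tag{1}$$

where $B$ has full column rank. We describe a policy by its net feedback $p=\pi+g$. This only translates the landscape, so the learner need not know $g$. The policy cancels the nonlinearity exactly when $p$ is linear.

For $T\ge1$, the rollout cost is

$$v_T(x_0,p)=\sum_{t=0}^T c_t,\qquad c_t=x_t^\top Qx_t+p(x_t)^\top R\,p(x_t),$$

where $Q\succ0$ and either $R=0$ or $R\succ0$. This includes the LQR cost ($g=0$) and quadratic state costs on nonlinear plants ($R=0$), the two kinds of cost used by Anonymous (2022). The vanilla and log-mapped objectives are

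$$V_T(p)=\mathbb E[v_T(x_0,p)],\qquad L_T(p)=\mathbb E[\log v_T(x_0,p)].$$

Since $L_T$ need not be differentiable, we use the descending slope (Ambrosio et al., 2008),

$$|\partial L_T|(p)=\limsup_{p'\to p}\frac{\max\{L_T(p)-L_T(p'),0\}}{\|p-p'\|}.$$

It equals $\|\nabla L_T(p)\|$ at points of differentiability. We call $p$ *stationary* if its slope is zero. Every local minimizer is stationary.

**Assumption 3.1.** The initial state is $x_0=z/U$, where $z$ has a density, $\mathbb E|\log\|z\||<\infty$, and $U$ is uniform on $[-1,1]$ and independent of $z$.

*Remark 3.2.* The assumption holds for the multivariate Student law with $0<\nu\le1$ degrees of freedom, and in particular for the Cauchy law. Such a vector has the form $G/Y$, with $G$ standard Gaussian and $Y$ independent with density proportional to $|y|^{\nu-1}e^{-\nu y^2/2}$. This density is even and decreasing in $|y|$. By Khinchin's theorem (Feller, 1971, §V.9), $Y$ has the law of $UY'$ with $Y'>0$ independent of $U$. Take $z=G/Y'$.

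### 3.2. Landscape under Heavy-Tailed Initial States

For $s>0$, put $p_s(x)=p(sx)/s$, and let $p_0$ be the linear part of $p$. Then $s\mapsto p_s$ is a continuous path in $\Pi$.

**Theorem 3.3.** *Under Assumption 3.1, the following hold for all $A$, $g$ and $T\ge1$.*

*(a) If $p$ is nonlinear, then $L_T(p_s)$ is strictly increasing in $s\in[0,\infty)$.*

*(b) For each $b>0$ there is $c>0$, which may depend on $T$, such that $|\partial L_T|(p)\ge c$ for all nonlinear $p$ with $\|p\|\le b$. In particular, every stationary policy cancels the nonlinearity exactly.*

*(c) Suppose $\mathbb E\|z\|^\beta<\infty$ for some $\beta>0$. For each $b>0$ there is $C$, independent of $T$, such that*

$$L_T(p)-L_T(p_0)\le CT\,|\partial L_T|(p)+e^{-T}\qquad\text{whenever }\|p\|\le b.$$

Part (c) is a gradient domination inequality for the cost of the nonlinearity. Its constant is linear in the horizon, although rollout costs can be doubly exponential.

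**Theorem 3.4.** *Suppose Assumption 3.1 holds, the law of $x_0$ is rotation invariant, and $(A,B)$ is controllable.*

*If $m=1$, there is $T_0$, depending only on $A,B,Q,R$, such that $L_T$ has exactly one stationary point for every $T\ge T_0$. It is the global minimizer $\pi(x)=-g(x)-K_Tx$, and $A-BK_T$ has spectral radius below one. As $T\to\infty$, $K_T$ tends to the optimal infinite-horizon LQR gain. If $n=1$ and $R=0$, one may take $T_0=1$.*

*If $m>1$, the same conclusions hold among policies with $\|p_0\|\le b$, for every sufficiently large $b$, with $T_0$ also depending on $b$.*

The counterpart of a gradient step for a nonsmooth objective is the implicit, or proximal, step.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $m=1$ and $T\ge T_0$. Take any initial policy $p^{(0)}$ and any learning rate $\eta>0$. Let $p^{(l+1)}$ be any local minimizer of*

$$p\mapsto L_T(p)+\frac{\|p-p^{(l)}\|^2}{2\eta}$$

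*at which this function is at most $L_T(p^{(l)})$. Then the iterates converge to the global minimizer. All but finitely many of them cancel the nonlinearity exactly and stabilize (1) globally.*

### 3.3. Landscape under Lighter Tails

Consider the following instance of (1):

$$x_{t+1}=x_t+x_t^3+u_t,\qquad u_t=\theta_1x_t+\theta_3x_t^3,\qquad v_T=\sum_{t=0}^Tx_t^2. \tag{2}$$

A *well of depth $h>0$* of a continuous objective is a compact set of policies whose minimum over the boundary exceeds its minimum over the set by at least $h$. A well contains a local minimizer in its interior, and every path from that minimizer to the exterior must climb by at least $h$.

**Theorem 3.6.** *In (2), let $x_0$ have a bounded density. Fix any $J\in\mathbb N$ and $h>0$.*

*(a) If $\mathbb E|x_0|^\alpha<\infty$ for some $\alpha>1$, then for all large $T$, $L_T$ has $J$ wells of depth $h$ with disjoint interiors. Every policy in these wells makes the origin repelling and is suboptimal by at least $h$.*

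*(b) If $\mathbb E\exp(|x_0|^\alpha)<\infty$ for some $\alpha>1$, the same holds for $\log V_T$.*

*(c) If only $\mathbb E|x_0|<\infty$ is assumed, the conclusion of Theorem 3.3(a) still fails for all large $T$.*

*Remark 3.7.* The following heuristic explains the exponent. A cubic closed loop with slope $\lambda\le3$ at the origin can confine orbits to $[-r,r]$. A rollout starting well outside this interval has log-cost of order $3^T$. If the tail exponent is $\alpha$, this risk is affordable when $r\approx3^{T/\alpha}$. Confinement then beats the linear growth $\lambda^T$ if $3^{1/\alpha}<\lambda$, which is possible exactly when $\alpha>1$.

## 4. Examples

These examples are consequences of the theorems; we report no simulations.

**The exact threshold.** In (2), draw $x_0$ from the Student law with $\nu$ degrees of freedom. If $\nu\le1$, then $L_T$ has exactly one stationary point for every $T\ge1$. If $\nu>1$, the number of its spurious local minimizers tends to infinity with $T$. For Gaussian or uniform initial states, this number tends to infinity for both $L_T$ and $V_T$.

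**A car on a cubic slope.** Let $y_{t+1}=y_t+\Delta w_t$ and $w_{t+1}=w_t+\Delta(\gamma y_t^3+u_t)$ with $\Delta>0$. Use a positive definite quadratic state cost, isotropic Cauchy initial states, and polynomial policies of any degree $d\ge3$ that vanish at the origin. Beyond a horizon independent of $\gamma$ and $d$, the only stationary policy is globally stabilizing.

**LQR with polynomial policies.** For $g=0$, under Assumption 3.1, adding higher-order monomials to a linear policy creates no new stationary points, in any dimension and at any horizon.

## 5. Conclusion

Applied to each rollout, the logarithm permits initial distributions heavy enough to eliminate every local minimum with a nonlinear closed loop. The Cauchy exponent is the exact limit of this effect.

The results concern the exact expectation, which depends on rare large initial states, and we claim no sample complexity bound. They do not cover neural policies, unmatched nonlinearities, or a penalty on $u$ itself when $g\ne0$. With several inputs, uniqueness is proved only for bounded linear gains.

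---

# Supplementary Material

Write $q=\lambda_{\min}(Q)$ and $\log^\pm w=\max\{\pm\log w,0\}$. The constant $C$ may change from line to line.

## A. Cancellation of the Nonlinearity

In this appendix $N=2d^{T+1}$, which bounds the degree of $v_T$ in $x_0$.

**Lemma A.1.** *If $x_0$ has a density and $\mathbb E|\log\|x_0\||<\infty$, then $L_T$ is finite and continuous, and tends to infinity as $\|p\|\to\infty$.*

*Proof.* Locally uniformly in $p$, we have $q\|x_0\|^2\le v_T\le C(1+\|x_0\|)^N$. Dominated convergence gives finiteness and continuity. Any sequence with $\|p\|\to\infty$ has a subsequence along which $p/\|p\|\to\bar p\ne0$. Almost surely $B\bar p(x_0)\ne0$, so $\|x_1\|\to\infty$. Fatou's lemma gives $L_T\to\infty$ along that subsequence. □

For $a\in\mathbb C$, define

$$\psi(a)=\mathbb E\log|1-a/U|,\qquad \mu(a)=\min\{1,\ |a|^2+|\operatorname{Im}a|\}.$$

The function $\psi$ is continuous and $\psi(0)=0$. For nonreal $a$ and $s>0$, differentiation under the expectation gives

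$$s\frac{d}{ds}\psi(sa)=\kappa(sa),\qquad \kappa(a)=\operatorname{Re}\mathbb E\frac{a}{a-U}.$$

**Lemma A.2.** *For nonreal $a$, we have $\kappa(a)\ge\mu(a)/4$ and $\psi(a)\le8\mu(a)(1+\log^+|a|)$.*

*Proof.* By symmetry, let $a=a'+ia''$ with $a'\ge0$ and $a''>0$. Let $\vartheta\in(0,\pi)$ be the angle subtended by $[-1,1]$ at $a$. Since $\mathbb E(a-U)^{-1}=\frac12\log\frac{a+1}{a-1}$,

$$\kappa(a)=\frac{a'}2\operatorname{artanh}\frac{2a'}{1+|a|^2}+\frac{a''}2\,\vartheta. \tag{3}$$

Now $\operatorname{artanh}w\ge w$ for $0\le w<1$, and

$$\vartheta\ge\sin\vartheta=\frac{2a''}{|a^2-1|}\ge\frac{2a''}{1+|a|^2}.$$

Hence $\kappa(a)\ge|a|^2/(1+|a|^2)$. If $|a|\le1$, then $\vartheta\ge\pi/2$, so also $\kappa(a)\ge a''/2$. Together these give the first claim.

If $|a|\le1/2$, the argument $w$ of artanh in (3) is at most $4/5$, so $\operatorname{artanh}w\le2w$. Thus $\kappa(a)\le2(|a|^2+a'')$, and $\psi(a)=\int_0^1\kappa(sa)\,ds/s\le2\mu(a)$.

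If $|a|>1/2$, then $\mu(a)\ge1/4$. The bound $|1-a/U|\le(1+|a|)/|U|$ gives $\psi(a)\le2+\log^+|a|$. □

**Proof of Theorem 3.3(a).** The trajectory of $p_s$ from $x_0$ is $1/s$ times the trajectory of $p$ from $sx_0$. Therefore $v_T(x_0,p_s)=s^{-2}v_T(sx_0,p)$.

For $z\ne0$, the function $W_z(\zeta)=v_T(\zeta z,p)/\zeta^2$ is a polynomial, and $W_z\ge q\|z\|^2$ on the real line. Write

$$W_z(\zeta)=W_z(0)\prod_{j=1}^N(1-a_j\zeta).$$

Each $a_j$ is zero or nonreal. The multiset of the $a_j$ is continuous in $(z,p)$, since it consists of the roots of the monic polynomial $\zeta^NW_z(1/\zeta)/W_z(0)$.

For all $s\ge0$ we have $v_T(z/U,p_s)=U^{-2}W_z(s/U)$. Taking logarithms and averaging over $U$ first gives

$$L_T(p_s)-L_T(p_0)=\mathbb E_z\sum_{j=1}^N\psi(sa_j). \tag{4}$$

If $p$ is nonlinear, then for almost every $z$ the state $x_1=\zeta Az+Bp(\zeta z)$ has degree at least two in $\zeta$. Then $W_z$ is unbounded, so some $a_j$ is nonreal. By Lemma A.2, the right side of (4) is strictly increasing in $s$. □

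**Proof of Theorem 3.3(b).** Let $p$ be nonlinear, and put $D(p)=\mathbb E_z\sum_j\mu(a_j)$. Since $\mu(\sigma a)\ge\sigma^2\mu(a)$ for $0<\sigma\le1$, Lemma A.2 and (4) give, for $0<s<1$,

$$L_T(p)-L_T(p_s)\ge\frac{D(p)}4\int_s^1\sigma\,d\sigma.$$

Also $\|p-p_s\|\le d(1-s)\|p-p_0\|$. Letting $s\uparrow1$ yields

$$|\partial L_T|(p)\ge\frac{D(p)}{4d\,\|p-p_0\|}. \tag{5}$$

The function $I(p)=\mathbb E_z\sum_j\min\{1,|\operatorname{Im}a_j|\}$ is continuous by dominated convergence, and positive at every nonlinear $p$. It therefore has a positive minimum $I_*$ on the compact set $\{\hat p:\|\hat p_0\|\le b,\ \|\hat p-\hat p_0\|=b\}$.

Every nonlinear $p$ with $\|p\|\le b$ equals $\hat p_s$ for some $\hat p$ in this set and some $s\in(0,1]$. Passing from $\hat p$ to $\hat p_s$ multiplies each $a_j$ by $s$. Hence $D(p)\ge sI_*$, while $\|p-p_0\|\le sb$. By (5), the slope is at least $I_*/(4db)$. □

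**Proof of Theorem 3.3(c).** We may assume that $p$ is nonlinear. All constants here are uniform in $T\ge1$ and $\|p\|\le b$.

Let $f(x)=Ax+Bp(x)$ have linear part $M$. Choose $C_1\ge2$ such that $\|M\|\le C_1$ and, on the complex unit ball,

$$\|f(x)\|\le C_1\|x\|,\qquad \|f(x)-Mx\|\le C_1\|x\|^2.$$

For complex $x_0$ with $\|x_0\|\le C_1^{-T}$, induction on $t\le T$ gives

$$\|x_t\|\le C_1^t\|x_0\|,\qquad \|x_t-M^tx_0\|\le C_1^{2t}\|x_0\|^2.$$

Consequently, the polynomial extensions of the costs satisfy $|v_T(x_0,p)-v_T(x_0,p_0)|\le C^T\|x_0\|^3$.

For $x_0=\zeta z$ with $z$ real and $\zeta$ complex, $|v_T(x_0,p_0)|\ge q\|x_0\|^2$. Thus, for some $C_2>1$, $W_z$ has no zero with $\|\zeta z\|<C_2^{-T}$. Equivalently, $|a_j|\le C_2^T\|z\|$.

Apply Lemma A.2 to (4), and split the expectation at $\|z\|=e^{\tau T}$, where $\tau\ge1$:

$$\begin{aligned}
L_T(p)-L_T(p_0)&\le C\,\mathbb E\Big[(T+\log^+\|z\|)\sum_j\mu(a_j)\Big]\\
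&\le C(1+\tau)T\,D(p)+2CN\,\mathbb E\big[\log\|z\|\;\mathbf 1_{\|z\|>e^{\tau T}}\big].
\end{aligned}$$

By the moment assumption, the last term is at most $C'd^Te^{-\beta\tau T/2}$, with $C'$ independent of $\tau$. For a large fixed $\tau$, this is at most $e^{-T}$ for all $T\ge1$. Finally, (5) gives $D(p)\le4db\,|\partial L_T|(p)$. □

## B. Uniqueness and Convergence

For $p(x)=-Kx$, put $M=A-BK$ and

$$P_T(K)=\sum_{t=0}^T(M^t)^\top(Q+K^\top RK)M^t,\qquad \ell_T(K)=\mathbb E\log(\omega^\top P_T(K)\,\omega),$$

where $\omega$ is uniform on the unit sphere. Rotation invariance gives $L_T(p)=\mathbb E\log\|x_0\|^2+\ell_T(K)$. By Theorem 3.3, every stationary point of $L_T$ therefore corresponds to a critical point of the smooth function $\ell_T$.

**Lemma B.1.** *There are $T_1$ and $C$, depending only on $A,B,Q,R$, such that $\|P_T(K)\|\le C\|P_{T_1}(K)\|$ whenever $T\ge T_1$ and $\nabla\ell_T(K)=0$.*

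*Proof.* By Brunovský (1970), there are linear coordinates $x_{i,j}$, with $1\le i\le m$ and $1\le j\le n_i$, in which the matrices $A-BK$ are exactly those satisfying $(Mx)_{i,j}=x_{i,j+1}$ for $j<n_i$. Let $H$ multiply $x_{i,j}$ by $-j$, as in the usual scaling of high-gain design. The matrix

$$M(\tau)=e^{-\tau}e^{\tau H}Me^{-\tau H}$$

satisfies the same equations. So $M(\tau)=A-BK(\tau)$ for a smooth curve $K(\tau)$ through $K$.

Let $x_t=M(\tau)^t\omega$. The net input is $w_t=B^+(x_{t+1}-Ax_t)$, where $B^+$ is a left inverse of $B$. At $\tau=0$,

$$\begin{aligned}
\dot x_t&=-tx_t-M^tH\omega+Hx_t,\\
\dot w_t&=-tw_t+KM^tH\omega+B^+\big((H-I)x_{t+1}-AHx_t\big).
\end{aligned}$$

If $R=0$, the second equation is not needed. If $R\succ0$, then $\|x_{t+1}\|^2\le Cc_t$. In either case,

$$\dot v_T=-2\sum_t tc_t-2\omega^\top P_TH\omega+e,\qquad |e|\le Cv_T.$$

Divide by $v_T=\omega^\top P_T\omega$ and take expectations. In an orthonormal eigenbasis of $P_T$, sign symmetry shows that $\mathbb E[\omega^\top P_TH\omega/v_T]$ is a convex combination of the diagonal entries of $H$. Its absolute value is thus at most $\|H\|$. At a critical point we conclude that

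$$\mathbb E\Big[\sum_t tc_t/v_T\Big]\le C_3$$

for a constant $C_3$. Take an integer $T_1\ge2C_3$. The times $t>T_1$ then carry at most half of the expected normalized cost, so

$$\frac12\le\mathbb E\frac{\omega^\top P_{T_1}\omega}{\omega^\top P_T\omega}\le\mathbb E\min\Big\{1,\frac{\|P_{T_1}\|}{\|P_T\|\,\omega_1^2}\Big\},$$

where $\omega_1$ is the component of $\omega$ along a top eigenvector of $P_T$. The right side tends to zero with $\|P_{T_1}\|/\|P_T\|$. This ratio is therefore bounded below by a positive constant. □

**Proof of Theorem 3.4.** A global minimizer exists by Lemma A.1, and it is linear by Theorem 3.3. Its gain satisfies $\ell_1(K_T)\le\ell_T(K_T)\le\ell_\infty(K^\circ)$ for any fixed stabilizing gain $K^\circ$. By Lemma A.1 with horizon one, the gains $K_T$ are bounded uniformly in $T$. For $m>1$, take $b$ above this bound.

For $m=1$, we show that all critical gains are uniformly bounded when $T$ is large. Let $\rho$ be the spectral radius of $M$. By pole placement, $K$ is an affine function of the coefficients of the characteristic polynomial of $M$, so $\|K\|\le C(1+\rho)^n$. Lemma B.1 gives

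$$q\rho^{2T}\le\|P_T\|\le C(1+\rho)^{n(2T_1+2)}.$$

For large $T$, this forces $\rho\le2$ and hence bounds $K$.

Now let $m$ be arbitrary. Suppose that $T_i\to\infty$, $\nabla\ell_{T_i}(K_i)=0$ and $K_i\to K$. By Lemma B.1, the matrices $P_{T_i}(K_i)$ are bounded. Since $P_t$ increases with $t$, we get $\sup_t\|P_t(K)\|<\infty$, so $K$ is stabilizing. Near a stabilizing gain, $\ell_T\to\ell_\infty$ in $C^2$. Thus $\nabla\ell_\infty(K)=0$.

Put $P=P_\infty(K)$ and $E=RK-B^\top PM$. For stabilizing $K'=K+\Delta$, with $M'=A-BK'$, subtracting the two Lyapunov equations gives the standard identity (cf. Fazel et al., 2018)

$$P_\infty(K')-P=\sum_{t\ge0}(M'^t)^\top\big[\Delta^\top E+E^\top\Delta+\Delta^\top(R+B^\top PB)\Delta\big]M'^t. \tag{6}$$

It follows that

$$\nabla\ell_\infty(K)=2E\sum_{t\ge0}M^t\Sigma(M^t)^\top,\qquad \Sigma=\mathbb E\frac{\omega\omega^\top}{\omega^\top P\omega}\succ0.$$

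Hence $E=0$, and (6) gives $P_\infty(K')\succeq P+\Delta^\top B^\top QB\Delta$. So $K$ is the unique optimal LQR gain $K_*$. Moreover, $\ell_\infty$ grows at least quadratically near $K_*$, so its Hessian there is positive definite.

For large $T$, therefore, $\ell_T$ is strictly convex on a fixed ball of stabilizing gains around $K_*$, and all critical gains under consideration lie in this ball. There is exactly one, namely $K_T$, and $K_T\to K_*$.

If $n=1$ and $R=0$, then $\ell_T=\log(Q\sum_{t=0}^TM^{2t})$. For every $T\ge1$, its only critical point is $M=0$. □

**Proof of Corollary 3.5.** The values $L_T(p^{(l)})$ do not increase, so the iterates are bounded by Lemma A.1. Summing the decreases gives $\sum_l\|p^{(l+1)}-p^{(l)}\|^2<\infty$. Local minimality gives

$$|\partial L_T|(p^{(l+1)})\le\|p^{(l+1)}-p^{(l)}\|/\eta\longrightarrow0.$$

By Theorem 3.3(b), the iterates are eventually linear. At a linear policy, $\|\nabla\ell_T\|\le|\partial L_T|$. Every limit gain is therefore a critical point of $\ell_T$, and so equals $K_T$. The last claim follows because the set of stabilizing gains is open. □

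## C. Spurious Minima under Lighter Tails

### C.1. A Family of Confining Policies

Let $F_\lambda(y)=\lambda y-(\lambda+1)y^3$. The closed loop $x\mapsto rF_\lambda(x/r)$ in (2) corresponds to

$$(\theta_1,\theta_3)=\big(\lambda-1,\ -1-(\lambda+1)/r^2\big).$$

Thus $(\lambda,r)\in(0,\infty)^2$ are coordinates on an open set of policies. From now on, $2\le\lambda\le3$, $F=F_\lambda$, and $F^t$ denotes the $t$-th iterate.

The critical points of $F$ are $\pm y_c$, where $y_c^2=\lambda/(3\lambda+3)$. We have $F(y_c)=2\lambda y_c/3\le1$, with equality only at $\lambda=3$, and $F(1)=-1$. So $F$ maps $[-1,1]$ into itself, and $|F(y)|\le\lambda|y|$ there.

For $|y|\ge1$ we have $|y|^3\le|F(y)|\le4|y|^3$, and hence

$$|y|^{3^t}\le|F^t(y)|\le\tfrac12|2y|^{3^t}. \tag{7}$$

In this appendix, put

$$N=3^T,\qquad y=x_0/r,\qquad S=\frac1{T+1}\sum_{t=0}^TF^t(y)^2.$$

Using (7) and $T+1\le4^N$, we obtain

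$$v_T=(T+1)r^2S,\qquad 2N\log^+|y/2|\le\log^+S\le2N\log^+|2y|. \tag{8}$$

Call $\lambda$ *superstable* if $y_c$ is periodic. By oddness, $-y_c$ is then periodic too. Let $\delta(\lambda)>0$ be the mean square of the points of either cycle.

**Lemma C.1.** *There are parameters $\lambda_*<3$, arbitrarily close to $3$, such that every neighborhood of $\lambda_*$ contains superstable parameters with $\delta(\lambda)$ arbitrarily small.*

*Proof.* The functions $\xi_k(\lambda)=F_\lambda^k(y_c(\lambda))$, $k\ge1$, are real analytic, and $\xi_k(3)=(-1)^{k-1}$. Suppose that none vanishes on $[\lambda',3]$, where $2<\lambda'<3$. Then the numbers $\xi_k(\lambda')$ alternate in sign. If $|w|<1$ and $F(w)$ has the opposite sign to $w$, then $|F(w)|\le|w|^3$. So $\xi_k(\lambda')\to0$. This is impossible, because $F$ preserves signs near zero.

Hence there are $\lambda_*<3$, arbitrarily close to $3$, with $\xi_k(\lambda_*)=0$ for some $k$. Each is an isolated zero of that $\xi_k$.

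On $[0,y_c]$, the map $F$ is increasing and $F(w)\ge4w/3$. The successive preimages $b_j(\lambda)$ of $y_c$ under this branch are continuous in $\lambda$ and satisfy $0<b_j\le(3/4)^j$. On any small interval $[\lambda_*,\lambda_*+\varepsilon]$, the function $|\xi_k|-b_j$ therefore changes sign for all large $j$.

At one of its zeros, $F^{k+j}(y_c)=\pm y_c$, so the parameter is superstable. There,

$$\delta(\lambda)\le\frac{k+\sum_{i\ge1}(9/16)^i}{k+j}\le\frac{k+2}{k+j}.\qquad\square$$

### C.2. Two Estimates at Superstable Parameters

In the next two lemmas, $\lambda$ is superstable, and $x_0$ has a bounded density and a finite mean.

**Lemma C.2.** *For $1<\Lambda<\lambda$, there is $C$ such that $\mathbb E\log^-S\le C$ for all $T\ge1$ and $0<r\le\Lambda^T$.*

*Proof.* The critical values of all iterates of $F$ lie in the critical cycles, a finite set not containing $0$. Choose $r_0\le1$ such that the complex disc $\mathbb D(0,r_0)$ avoids this set. Fix $t$. On this disc, $F^t$ has one univalent inverse branch $\varphi_\zeta$ for each zero $\zeta$ of $F^t$, with $\varphi_\zeta(0)=\zeta$. The images of these branches are disjoint and cover the preimage of the disc.

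Put $\varrho_\zeta=r_0|\varphi_\zeta'(0)|/4$. Koebe's quarter and growth theorems (Pommerenke, 1992, §1.3) state that the image of $\varphi_\zeta$ contains $\mathbb D(\zeta,\varrho_\zeta)$, and that

$$|\varphi_\zeta(w)-\zeta|\le\frac{4\varepsilon\varrho_\zeta}{(1-\varepsilon)^2}\qquad\text{for }|w|\le\varepsilon r_0,\ \varepsilon<1.$$

Since $0$ is a zero of $F^t$, disjointness gives $\varrho_\zeta\le|\zeta|$ for $\zeta\ne0$. Also $\varrho_0\le\lambda^{-t}$.

Let $\varepsilon\le1/32$ and $Y\ge\lambda^{-t}$. Suppose $y\in[-Y,Y]$ and $|F^t(y)|\le\varepsilon r_0$. Then $y$ lies in the image of some $\varphi_\zeta$. This $\zeta$ is real, since otherwise $y$ would also lie in the image of $\varphi_{\bar\zeta}$. Moreover $|y-\zeta|\le16\varepsilon\varrho_\zeta$, which implies $|\zeta|\le2Y$.

For these $\zeta$, the intervals $(\zeta-\varrho_\zeta,\zeta+\varrho_\zeta)$ are disjoint subsets of $[-4Y,4Y]$. So the set of such $y$ has measure at most $128\varepsilon Y$.

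If $r\le\lambda^t$, we may take $Y=\varepsilon^{-1/2}/r$. The density bound and Markov's inequality give

$$\mathbb P\big(|F^t(x_0/r)|\le\varepsilon r_0\big)\le\mathbb P(|x_0|>\varepsilon^{-1/2})+C\sqrt\varepsilon\le C'\sqrt\varepsilon.$$

Thus $\mathbb E\log^-|F^t(x_0/r)|\le C$ whenever $r\le\lambda^t$.

For $r\le\Lambda^T$, this applies to all integers $t$ in $[T\log\Lambda/\log\lambda,\,T]$. These form at least a fixed fraction $c>0$ of $\{0,\dots,T\}$. By the arithmetic–geometric mean inequality, $S$ is at least $c$ times the geometric mean of $F^t(x_0/r)^2$ over these times. Taking $\log^-$ and expectations proves the lemma. □

**Lemma C.3.** *Let $r=r(T)$ be nondecreasing, with $\mathbb P(|x_0|>r(T))\to0$. Then $\mathbb P(S>\delta(\lambda)+\varepsilon)\to0$ for each $\varepsilon>0$.*

*Proof.* We use three classical facts.

1. A polynomial whose critical points are all periodic is uniformly expanding on its Julia set, and every other bounded orbit converges to a critical cycle (Milnor, 2006, §§8 and 19).
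2. A compact, forward invariant, uniformly expanding set of a $C^2$ interval map has Lebesgue measure zero (de Melo & van Strien, 1993, §III.2).
3. Since $0$ is a repelling fixed point with multiplier $\lambda$, $F^\tau(\lambda^{-\tau}w)$ converges locally uniformly to an entire function $\Psi(w)$ with $\Psi'(0)=1$. This is the Poincaré linearizing function (Milnor, 2006, §8).

By the first two facts, the open basin $\mathcal B$ of the critical cycles contains almost all of $[-1,1]$. On $\mathcal B$, the time averages of $F^t(\cdot)^2$ converge locally uniformly to $\delta(\lambda)$.

If $r(T)\to r_\infty<\infty$, then $x_0/r_\infty\in\mathcal B$ almost surely, and the claim follows.

Otherwise, put $\tau=\lceil\log_\lambda r\rceil$. Every subsequence has a further subsequence along which $\lambda^\tau/r\to\sigma\in[1,\lambda]$. Along it, $F^\tau(x_0/r)\to\Psi(\sigma x_0)$. The nonconstant analytic function $\Psi$ maps $\mathbb R$ into $[-1,1]$, and preimages of null sets under it are null. So $\Psi(\sigma x_0)\in\mathcal B$ almost surely.

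Once $r\ge|x_0|$, the terms before time $\tau$ sum to at most $\sum_{t<\tau}\lambda^{2t}x_0^2/r^2\le9x_0^2$. Therefore

$$S\le\frac{9x_0^2}{T+1}+\frac1{T+1}\sum_{t=0}^TF^t\big(F^\tau(x_0/r)\big)^2\longrightarrow\delta(\lambda)$$

almost surely along this subsequence. This proves the claim. □

### C.3. Construction of the Wells

**Proof of Theorem 3.6(a).** Fix $\Lambda$ with $\max\{2,3^{1/\alpha}\}<\Lambda<3$. By Lemma C.1, we can choose superstable parameters $\Lambda<\lambda_0<\dots<\lambda_J<3$ with one of the points $\lambda_*$ strictly between each consecutive pair. Let $C_0$ be the largest of their constants in Lemma C.2. Then choose superstable $\lambda_i^\circ\in(\lambda_{i-1},\lambda_i)$ with

$$\log\big(1/\delta(\lambda_i^\circ)\big)>C_0+h+2\log16. \tag{9}$$

None of these choices depends on $T$. Define

$$\Phi_T(r)=2\log r+2N\,\mathbb E\log^+(|x_0|/r).$$

Its derivative with respect to $\log r$ is $2-2N\,\mathbb P(|x_0|>r)$. So it is minimized at a point $r_T$ with $\mathbb P(|x_0|>r_T)=3^{-T}$. The $r_T$ increase, and Markov's inequality gives $r_T\le CN^{1/\alpha}$. Since $\log^+w\le w^\alpha/\alpha$,

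$$\Phi_T(r_T)\le\Phi_T(N^{1/\alpha})\le\tfrac2\alpha T\log3+C. \tag{10}$$

We show that $\Omega_i=[\lambda_{i-1},\lambda_i]\times[r_1,\Lambda^T]$ is a well for large $T$.

*An interior point.* At $(\lambda_i^\circ,2r_T)$, (8) and Lemma C.3 give

$$L_T\le\log(T+1)+\Phi_T(r_T)+\log4+\log\delta(\lambda_i^\circ)+o(1). \tag{11}$$

*The sides $\lambda\in\{\lambda_{i-1},\lambda_i\}$.* By (8) and Lemma C.2,

$$L_T\ge\log(T+1)+\Phi_T(2r)-\log4-C_0.$$

Since $\Phi_T(2r)\ge\Phi_T(r_T)$, (9) shows that this exceeds the bound in (11) by at least $h$ for large $T$.

*The side $r=r_1$.* By (7), $v_T\ge x_0^2\max\{1,|x_0|/r_1\}^{2N-2}$. Hence $L_T\ge c\,3^T-C$ for some $c>0$.

*The side $r=\Lambda^T$.* For $|w|\le\varepsilon_0:=\sqrt{\lambda_0-\Lambda}/2$, we have $|F(w)|\ge\Lambda|w|$. Thus $\max_{t\le T}|F^t(y)|\ge\min\{\varepsilon_0,|x_0|\}$, which gives

$$L_T\ge2T\log\Lambda-C. \tag{12}$$

By (10) and $\Lambda>3^{1/\alpha}$, the bounds on these last two sides exceed (11) by amounts tending to infinity. So each $\Omega_i$ is a well of depth $h$.

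It remains to prove suboptimality. All the wells lie in a fixed compact set of policies whose closed loops have slope in $[2,3]$ at the origin. For such a policy, an orbit tends to zero only if it lands on zero, which happens for countably many $x_0$. Hence $L_T\uparrow\infty$ pointwise on this compact set, and uniformly by Dini's theorem. The optimal value is $\mathbb E\log x_0^2$ for every $T$, attained at $\theta_1=\theta_3=-1$. □

**Proof of Theorem 3.6(b).** Keep $\Lambda$, $\lambda_i$ and $\lambda_i^\circ$. Now put $r_T=(\mathbb E|x_0|^{2N})^{1/(2N)}$. This sequence is nondecreasing. The inequality $|x|^{2N}\le(2N/(e\alpha))^{2N/\alpha}\exp(|x|^\alpha)$ gives $r_T\le CN^{1/\alpha}$. Use the rectangles $[\lambda_{i-1},\lambda_i]\times[r_T/4,\Lambda^T]$.

By (8), $S\le\min\{1,S\}+|2y|^{2N}$. At $r=4r_T$, the last term has mean $4^{-N}$. Lemma C.3 then gives, at $(\lambda_i^\circ,4r_T)$,

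$$\log V_T\le\log(T+1)+2\log(4r_T)+\log\delta(\lambda_i^\circ)+o(1). \tag{13}$$

On the two sides with fixed $\lambda$, Jensen's inequality and Lemma C.2 give $\log\mathbb ES\ge-C_0$. On the side $r=r_T/4$, (8) gives $\mathbb ES\ge\mathbb E|y/2|^{2N}-1=4^N-1$. On all three sides, therefore,

$$\log V_T\ge\log(T+1)+2\log(r_T/4)-C_0.$$

By (9), this exceeds (13) by at least $h$ for large $T$. On the fourth side, use $\log V_T\ge L_T$ and (12). Suboptimality also follows from $\log V_T\ge L_T$, as in part (a), since the optimal value is $\log\mathbb Ex_0^2$. □

**Proof of Theorem 3.6(c).** Let $p$ be the policy with $\lambda=3$ and $r=\varepsilon N$, for a fixed $\varepsilon>0$. For $|y|\le1$, we have $F^t(y)^2\le|F^t(y)|\le3^t|y|$. Together with (7), this gives, for every $x_0$,

$$v_T(x_0,p)\le2\varepsilon N^2|x_0|\max\{1,|2y|\}^{2N}.$$

On the other hand, $v_T(x_0,p_0)\ge N^2x_0^2$. Since $\mathbb E|x_0|<\infty$,

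$$2N\,\mathbb E\log^+|2y|\le\frac4\varepsilon\,\mathbb E\big[|x_0|\,\mathbf 1_{|x_0|>\varepsilon N/2}\big]\longrightarrow0.$$

Therefore

$$L_T(p)-L_T(p_0)\le\log(2\varepsilon)-\mathbb E\log|x_0|+o(1),$$

which is negative for small $\varepsilon$ and all large $T$. □
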